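\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Uniform Global Jerk Control of the Centroidal Model: A Necessary and Sufficient Condition on Strictly Feasible Contact Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jerk controllers keep the contact wrenches of a legged robot admissible by expressing them through free parameters. Their known momentum stability guarantees are either local and limited to one contact, or rest on the assumption that the parameters stay bounded. This paper presents a jerk controller that needs no such assumption. We work in the same centroidal model, which has no kinematic or torque limits, and allow any number of planar, line or point contacts, contact switches and flight phases. The contact plan is prescribed, with Lipschitz loading, and the reference is uniformly strictly feasible, with bounded velocity and bounded distance from the contacts. We prove that such a reference can be made uniformly globally asymptotically stable, with bounded parameters, if and only if the contacts can persistently exert a moment about every vertical line. For planar feet this condition always holds. Convergence is exponential on bounded sets at any chosen rate, and small disturbances and force measurement errors cause proportionally small residual errors. On level ground, global exponential stability is impossible.
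\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{legged} robot can alter its momentum only through gravity and its contacts. The contacts are unilateral and have limited friction, so a stability proof for a momentum controller is complete only if it shows that the requested wrenches remain admissible. This paper determines when stability and admissibility can be guaranteed together, from every initial state of the centroidal model.

Momentum controllers are commonly implemented as quadratic programs in which the contact conditions appear as inequalities \cite{nava}. Gazar, Nava, Andrade Chavez and Pucci \cite{gazar} proposed instead to write the wrenches as $\phi(\xi)$, where $\phi$ takes only admissible values, and to use $\dot\xi$ as the input. They called this \emph{jerk control}. Their stability results \cite[Lemmas 2 and 3]{gazar} are local for one planar contact, and global for any number of permanent planar contacts \emph{provided that $\xi$ stays bounded}. They also remark that global boundedness of $\xi$ is in general out of reach.

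Contact-stable parametrisations were later used in predictive control \cite{payload}. The closest subsequent stability result we know is that of Elobaid et al.\ \cite[Prop.~3.1]{elobaid}. It gives Lyapunov stability and a bounded tracking error for a centroidal predictive controller under constant disturbances, provided that the optimisation problem is recursively feasible. Exact regions of attraction are known for a planar model with constant angular momentum \cite{koolen}, and balancing on two point feet has been obtained by linearisation \cite{chignoli}. For the three-dimensional centroidal model, these works leave two gaps: $i)$ their non-local guarantees assume that the contact constraints never obstruct the controller; $ii)$ they do not identify the contact sequences for which stabilisation is possible.

The present paper closes both gaps for prescribed, uniformly strictly feasible plans. It provides: $a)$ a geometric condition on the contact plan that is necessary and sufficient for uniform stabilisation; $b)$ under this condition, a jerk controller for which boundedness of $\xi$ and global stability are both conclusions; $c)$ an error bound for small disturbances and measurement errors, to which the law of \cite{gazar} was reported to be sensitive. As in \cite{gazar}, the word \emph{global} refers to the momentum dynamics. Joint and torque limits are not modelled.

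Several tools are borrowed. Taking the angular momentum about a point other than the center of mass is standard, see e.g.\ \cite{gong}. Small saturated feedback for triangular systems goes back to Teel \cite{teel92,teel96} and to Sussmann, Sontag and Yang \cite{ssy}; see \cite{laporte} for rate bounds. The Gramian gain used below is classical \cite{kwon,cheng}, and our auxiliary copy of the plant is in the spirit of anti-windup design \cite{kapoor}. Our contribution is the geometric characterisation, and a global design that is valid for aperiodic and underactuated contact plans.

Section~\ref{sec:back} sets out the model and the problem. Section~\ref{sec:cond} introduces the condition on the contact plan. Section~\ref{sec:control} contains the controller and the main theorems, and Section~\ref{sec:ex} applies them to common gaits. All proofs are collected in the Appendix.

\section{Background}\label{sec:back}

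\subsection{Notation}
\begin{itemize}
\item $m$ is the robot mass, $g>0$ the gravitational acceleration, and $e_3\in\R^3$ the upward unit vector.
\item $S(a)b=a\times b$, $1_n$ is the identity matrix, and $G^\dagger$ is the pseudoinverse of $G$.
\item $|\cdot|$ is the Euclidean norm or the induced matrix norm.
\item Time ranges over $[0,\infty)$. Disturbances are measurable and locally bounded, and differential relations hold almost everywhere.
\end{itemize}

\subsection{Robot Modeling}
The robot has $n_c\ge1$ limbs that may touch the environment. Limb $k$ has a continuous \emph{activation} $\sigma_k(t)\in[0,1]$, and a \emph{stance} is a connected component of $\{\sigma_k>0\}$. Three quantities are constant on each stance: the contact point $o_k\in\R^3$, the contact orientation $R_k\in SO(3)$, and a matrix $N_k\in\R^{3\times(p_k-3)}$ whose orthonormal columns are the axes about which the contact transmits a moment. Thus $p_k=6$ for a planar contact, $p_k=5$ for a line contact, and $p_k=3$ for a point contact, where $N_k$ is empty. The force and moment at the contact are
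\begin{equation}\label{eq:wrench}
f^k=\begin{bmatrix}F_k\\M_k\end{bmatrix}
=\sigma_k\begin{bmatrix}R_k&0\\0&N_k\end{bmatrix}\phi_k(\xi^k),\qquad \xi^k\in\R^{p_k}.
\end{equation}
Every expression carrying the factor $\sigma_k$ is zero outside the stances of limb $k$. We write $f,\xi,\phi$ for the stacked quantities and $\Phi$ for the Jacobian of $\phi$.

Let $c$ be the center of mass (CoM), and $H=(P,L)$ the linear momentum and the angular momentum about $c$. Then
\begin{equation}\label{eq:model}
m\dot c=P,\qquad
\dot P=\sum_kF_k-mge_3+d_F,\qquad
\dot L=\sum_k\big[(o_k-c)\times F_k+M_k\big]+d_M,
\end{equation}
where $d_F,d_M$ are disturbances. The input is $\dot\xi$. The controller knows $c$, $H$ and an estimate $\xi_m=\xi+d_\xi$. The setting of \cite{gazar} is $\sigma_k\equiv1$ and $p_k=6$, without disturbances.

\subsection{Contact Stability Constraints}
We require only that $\phi_k$ be a smooth diffeomorphism from $\R^{p_k}$ onto an open set $\cK_k$ of admissible wrenches. If $\sigma_k\not\equiv1$, we take $\cK_k$ to be a cone, so that scaling by $\sigma_k>0$ preserves admissibility. Set $\cK=\prod_k\cK_k$.

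For a rectangular foot, the constraints considered in \cite{gazar} are
\begin{equation}\label{eq:K}
f_z>f_z^{min}\ge0,\quad \sqrt{f_x^2+f_y^2}<\mu_cf_z,\quad
\Big|\frac{M_x}{f_z}-\delta_{y_0}\Big|<\delta_y,\quad
\Big|\frac{M_y}{f_z}-\delta_{x_0}\Big|<\delta_x,\quad |M_z|<\mu_zf_z .
\end{equation}
The map of \cite{gazar} covers an inner approximation of this set and may be used here. To cover all of \eqref{eq:K}, take, with $\varrho=\sqrt{1+\xi_1^2+\xi_2^2}$,
\[
\phi_k(\xi)=(e^{\xi_3}+f_z^{min})\Big(\frac{\mu_c\xi_1}{\varrho},\ \frac{\mu_c\xi_2}{\varrho},\ 1,\ \delta_{y_0}+\delta_y\tanh\xi_4,\ \delta_{x_0}+\delta_x\tanh\xi_5,\ \mu_z\tanh\xi_6\Big).
\]
Only the first two entries differ from \cite{gazar}. They use the usual diffeomorphism of the plane onto the unit disc, whose inverse is $a\mapsto a/\sqrt{1-|a|^2}$.

\subsection{Problem Statement}
A \emph{plan} consists of the contact data above and a solution $(c_d,H_d,\xi_d)$ of \eqref{eq:wrench}--\eqref{eq:model} without disturbances. Its wrenches are denoted by $f_d$. Set $v=\dot c_d$ and $r_k=o_k-c_d$.

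\begin{assumption}\label{as}
The plan satisfies the following:
\begin{itemize}
\item each $\sigma_k$ is Lipschitz on $[0,\infty)$;
\item $\xi_d$ is locally Lipschitz and bounded (uniform strict feasibility);
\item $v$ is bounded, and each $r_k$ is bounded on $\{\sigma_k>0\}$.
\end{itemize}
\end{assumption}
The proofs in \cite{gazar} also use a bounded reference parameter and a bounded moment arm. For permanent contacts the bound on $v$ follows from these, since $c_d$ and $\ddot c_d$ are then bounded.

Define $\tilde H=(\tilde P,\tilde L)=H-H_d$ and its integral $I=(I_P,I_L)$, where $I_P=m(c-c_d)$ and $\dot I_L=\tilde L$. The goal is to stabilise $E:=(I,\tilde H)$ at zero while keeping $\xi$ bounded.

The law of \cite[Lemma 3]{gazar} pseudo-inverts the map from $\dot\xi$ to $\ddot H$, with a free null space term, so that $(I,\tilde H,\dot{\tilde H})$ obeys an asymptotically stable linear time-invariant equation for as long as the solution exists. Two difficulties remain:
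\begin{enumerate}
\item nothing prevents $\xi$ from escaping in finite time;
\item the inverted map is not onto with one or two point feet, and it vanishes in flight.
\end{enumerate}

\section{A Controllability Condition on the Contact Plan}\label{sec:cond}

In \eqref{eq:model} the contact forces multiply the CoM position, so a large CoM error amplifies every force correction. This product disappears when the angular momentum is taken about the \emph{desired} CoM.

\begin{lemma}\label{lem:coord}
Let Assumption~\ref{as} hold, and define
\[
x_1=\tilde P,\quad x_2=I_P,\quad x_3=\tilde L+(c-c_d)\times P,\quad x_4=I_L,\quad u=\phi(\xi)-\phi(\xi_d).
\]
Then:
\begin{enumerate}
\item the vector $x\in\R^{12}$ satisfies
\begin{equation}\label{eq:x}
\dot x=\cA(t)x+\cB(t)u+q(x)+w,
\end{equation}
where $q(x)=(0,0,0,x_1\times x_2/m)$, $w=(d_F,\,0,\,d_M+x_2\times d_F/m,\,0)$, $\cB=[\cB_1,\dots,\cB_{n_c}]$, and
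\[
\cA=\begin{bmatrix}0&0&0&0\\1_3&0&0&0\\-S(v)&gS(e_3)&0&0\\0&S(v)&1_3&0\end{bmatrix},\qquad
\cB_k=\sigma_k\begin{bmatrix}R_k&0\\0&0\\S(r_k)R_k&N_k\\0&0\end{bmatrix};
\]
\item $\cA$ and $\cB$ are bounded and Lipschitz, and $E\mapsto x$ is a bijection with $|x|\le C|E|(1+|E|)$ and $|E|\le C|x|(1+|x|)$ for some constant $C$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{ap:coord} for the proof. The block $gS(e_3)$ shows that shifting the CoM lets gravity act on the horizontal angular momentum. Gravity has no moment about a vertical line, so such moments must come from the contacts.

\begin{definition}\label{def}
For $a\in\R^3$, let
\[
Y(t,T,a)=\int_t^{t+T}\sum_k\sigma_k^2\Big(|e_3\times(o_k-a)|^2+|N_k^\top e_3|^2\Big)\,ds .
\]
The plan is \emph{yaw-exciting} if there are $T_y,\delta_0>0$ such that $Y(t,T_y,a)\ge\delta_0$ for all $t\ge0$ and all $a\in\R^3$.
\end{definition}
The integrand vanishes exactly when no active contact can exert a moment about the vertical line through $a$. The condition involves neither the friction coefficients nor the reference motion.

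\begin{lemma}\label{lem:gain}
Let the plan satisfy Assumption~\ref{as} and be yaw-exciting, and let $\Psi$ be the transition matrix of $\cA$. Then there is $T>0$ such that, for every $\kappa>0$:
\begin{enumerate}
\item the matrix
\[
W(t)=\int_t^{t+T}e^{-2\kappa(s-t)}\Psi(t,s)\cB(s)\cB(s)^\top\Psi(t,s)^\top ds
\]
is positive definite, uniformly in $t$;
\item the gain $K=-\cB^\top W^{-1}$ is bounded and Lipschitz, and for some $C_K$ the transition matrix of $\cA+\cB K$ satisfies
\begin{equation}\label{eq:CK}
|\Psi_K(t,s)|\le C_Ke^{-\kappa(t-s)},\qquad t\ge s\ge0;
\end{equation}
\item if some limb has $\sigma_k\equiv1$ and $p_k=6$, the conclusions of 2) also hold for the gain defined by
\begin{equation}\label{eq:Kexp}
Kx=-4\kappa\,G^\dagger\begin{bmatrix}x_1+\kappa x_2\\x_3+v\times x_2+\kappa x_4\end{bmatrix},
\end{equation}
where $G$ consists of the first and third block rows of $\cB$.
\end{enumerate}
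\end{lemma}
The proof is given in Appendix~\ref{ap:gain}. By item 1), authority about vertical lines makes all twelve states of the linear part of \eqref{eq:x} controllable, even if the contacts are underactuated at every instant.

\section{Momentum-Based Jerk Control with Global Stability}\label{sec:control}

\subsection{The control law}
The correction $u=Kx$ is inadmissible for large errors. We therefore apply $K$ to a controller state $\eta\in\R^{12}$, into which the measured error is transferred at a bounded rate.

Choose $\rho>0$ so that the closed $\rho$-neighbourhood $\cC$ of $\{\phi(\xi_d(t)):t\ge0\}$ lies in $\cK$. This is possible because $\xi_d$ is bounded, and $\cC$ is compact. Let $\chi$ be a smooth map with bounded derivative such that $|\chi(a)|\le\min\{|a|,\rho\}$ for all $a$, and $\chi(a)=a$ for $|a|\le\rho/2$. For $\varepsilon>0$ and $a\in\R^3$, set
\[
\sat(a)=\frac{\kappa a}{\max\{1,\kappa|a|/\varepsilon\}},
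\]
and let $\sat$ act on $\R^{12}$ block by block. The controller is
\begin{subequations}\label{eq:law}
\begin{align}
\dot\eta&=(\cA+\cB K)\eta+\sat(x-\eta),\\
\xi^*&=\phi^{-1}\big(\phi(\xi_d)+\chi(K\eta)\big),\\
\dot\xi&=\dot\xi^*-\kappa(\xi_m-\xi^*).
\end{align}
\end{subequations}
Let $X=(I,\tilde H,\xi-\xi_d,\eta)$ denote the full closed-loop error.

\begin{theorem}\label{thm:main}
Assume that:
\begin{itemize}
\item the plan satisfies Assumption~\ref{as};
\item the plan is yaw-exciting.
\end{itemize}
Choose any $\kappa>0$ and a gain $K$ from Lemma~\ref{lem:gain}. Then there are $\varepsilon_0,C>0$ with the following properties. For every $\varepsilon\in(0,\varepsilon_0]$, every $t_0\ge0$ and every initial state, the closed loop \eqref{eq:wrench}, \eqref{eq:model}, \eqref{eq:law} has a unique solution on $[t_0,\infty)$, and:
\begin{enumerate}
\item whatever the momentum error and the disturbances $d_F,d_M$,
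\[
|\xi(t)|\le C+|\xi(t_0)|+\sup_{[t_0,t]}|d_\xi|;
\]
\item there are $\Delta_0>0$ and a nondecreasing function $\Gamma$, which depend on $\varepsilon$ but not on $t_0$ or the initial state, such that the bounds
\begin{equation}\label{eq:dist}
|d_F|\le\Delta,\qquad |d_\xi|\le\Delta,\qquad |d_M|\le\Delta(1+|c-c_d|),\qquad 0\le\Delta\le\Delta_0,
\end{equation}
imply
\begin{equation}\label{eq:iss}
|X(t)|\le\Gamma(|X(t_0)|)\,|X(t_0)|\,e^{-\kappa(t-t_0)/2}+C\Delta ;
\end{equation}
in particular, without disturbances, $X=0$ is uniformly globally asymptotically stable and locally exponentially stable;
\item if $d_\xi=0$, $\eta(t_0)=0$ and $\xi(t_0)=\xi_d(t_0)$, then $|f-f_d|+|\dot f-\dot f_d|\le C\varepsilon$. If also $d_F=0$, then
\begin{equation}\label{eq:exc}
|I_P(t)|\le|I_P(t_0)|+\frac{|\tilde P(t_0)|^2}{2\varepsilon}+\frac{|\tilde P(t_0)|}{\kappa}+C\varepsilon .
\end{equation}
\end{enumerate}
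\end{theorem}
Appendix~\ref{ap:main} contains the proof. Plans with planar contacts are always yaw-exciting (Section~\ref{sec:ex}). In the setting of \cite{gazar}, the theorem therefore gives global stability for every $n_c\ge1$, with no hypothesis on the closed-loop trajectory. The factor $1+|c-c_d|$ in \eqref{eq:dist} accommodates disturbance forces applied at the feet, whose moment about the CoM grows with the CoM error. Item 3) shows that arbitrarily small changes to the planned wrenches and their rates suffice, at the price of a larger CoM excursion.

\subsection{On the sharpness of Theorem~\ref{thm:main}}
The yaw condition cannot be weakened, and $\Gamma$ cannot in general be replaced by a constant.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as} hold, and consider \eqref{eq:wrench}--\eqref{eq:model} without disturbances and with an arbitrary input.
\begin{enumerate}
\item Suppose that the plan is not yaw-exciting. For all $\ell,\bar\xi>0$ there is $\ell'>0$ with the following property. For every $\tau>0$ there is $t_0$ such that each solution with $I(t_0)=0$, $\tilde H(t_0)=(0,\ell e_3)$ and $|\xi|\le\bar\xi$ on $[t_0,t_0+\tau]$ satisfies $|E|\ge\ell'$ throughout this interval.
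\item Suppose that all admissible forces satisfy $e_3^\top F_k\ge0$, as on level ground. For each function $b$ with $b(t)\to0$ as $t\to\infty$, there are $t_*,\ell_*>0$ such that each solution on $[0,t_*]$ with $\tilde H(0)=(\ell e_3,0)$ and $\ell>\ell_*$ satisfies $|\tilde H(t_*)|>b(t_*)\ell$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{ap:conv}. Since $\ell$ may be arbitrarily small, item 1) excludes even local uniform asymptotic stability of $(E,\xi-\xi_d)=0$. Under Assumption~\ref{as}, \emph{uniform local stabilisability, uniform global stabilisability and yaw excitation are therefore equivalent}.

Item 2) rules out global exponential stability on level ground. It also confirms that the boundedness hypothesis of \cite{gazar} does fail for the law proposed there. Started from $I=0$, $\tilde H=(\ell e_3,0)$ and $\xi=\xi_d(0)$, that law enforces $|\tilde H(t)|\le Ce^{-\lambda t}\ell$ with fixed $C,\lambda>0$. For large $\ell$, its solution must thus cease to exist by time $t_*$. By Theorem~\ref{thm:main}, this failure is due to the imposed linear error dynamics and can be avoided within the same model.

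\subsection{Two consequences for balancing}
\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, fix $\varepsilon\in(0,\varepsilon_0]$.
\begin{enumerate}
\item Let all contacts be planar and permanent, with no disturbances, and fix any $\bar\xi>0$. Apply the law of \cite[Lemma 3]{gazar}, with any locally bounded null space signal, while $|\xi|<\bar\xi$. Switch permanently to \eqref{eq:law}, with $\eta=0$, the first time that $|\xi|\ge\bar\xi$. Then, from every initial state, $f$ is continuous, $\xi$ is bounded and $E\to0$.
\item Let the plan be constant in time, and let $d_F,d_M,d_\xi$ be constant and sufficiently small. Then \eqref{eq:law} gives $\tilde H\to0$ from every initial state.
\end{enumerate}
\end{corollary}
See Appendix~\ref{ap:cor} for the proof. The first item leaves unchanged every trajectory of the earlier law that stays below the threshold. The second shows that a small constant offset in $\xi_m$ causes no steady momentum error.

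\subsection{Computation of $\dot\xi^*$, $K$ and $\xi_m$}
By the chain rule,
\[
\dot\xi^*=\Phi(\xi^*)^{-1}\big[\Phi(\xi_d)\dot\xi_d+\chi'(K\eta)(\dot K\eta+K\dot\eta)\big],
\]
so no measurement is differentiated. The Gramian gain needs the plan over $[t,t+T]$, whereas \eqref{eq:Kexp} needs no preview. For a loaded limb, $\xi_m^k$ may be obtained from a force/torque sensor by inverting \eqref{eq:wrench}, as in \cite{gazar}. This inversion is ill conditioned when $\sigma_k$ is small, and the integral of the commanded $\dot\xi^k$ can then be used.

\section{Examples}\label{sec:ex}
Under Assumption~\ref{as}, the contacts must carry the robot's weight on average. Indeed, \eqref{eq:model} gives, for some constant $C_0$,
\begin{equation}\label{eq:acc}
|\dot v+ge_3|\le C_0\sum_k\sigma_k .
\end{equation}
Choose $T_0$ with $gT_0>2\sup|v|$. Integrating \eqref{eq:acc} and applying the Cauchy--Schwarz inequality yields $s_0>0$ such that
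\begin{equation}\label{eq:weight}
\int_t^{t+T_0}\sum_k\sigma_k^2\,ds\ge s_0\qquad\forall t\ge0 .
\end{equation}

\subsection{Planar feet}
If all $p_k=6$, then $|N_k^\top e_3|=1$, and \eqref{eq:weight} implies yaw excitation. Theorem~\ref{thm:main} thus covers every standing, walking, running or jumping plan with planar feet that satisfies Assumption~\ref{as}, whatever the contact orientations.

\subsection{Point feet}
Suppose that every window of length $T_y$ meets two stances at horizontal distance at least $\ell_0>0$, each with activation at least $\sigma_0>0$ for a time $\tau_s>0$ inside the window. Then $Y\ge\sigma_0^2\tau_s\ell_0^2/2$. The two stances need not overlap in time, so this includes running on alternating point feet.

For an explicit plan, place two point feet at $(\pm\ell_0/2,0,0)$ on level ground. Give them a common periodic Lipschitz activation $\sigma$ that has mean $\bar\sigma>0$ and vanishes on part of the period. Take $\phi_k(\xi_d^k)=mge_3/(2\bar\sigma)$, $L_d=0$, and a periodic $c_d$ on the vertical axis with $\ddot c_d=g(\sigma/\bar\sigma-1)e_3$. The matrix $G$ has rank five in stance and zero in flight, and Theorem~\ref{thm:main} applies. Hopping in place on a single point foot falls instead under item 1) of Theorem~\ref{thm:conv}.

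\section{Conclusions and Future Work}
For the centroidal model and plans satisfying Assumption~\ref{as}, the only obstruction to uniform global stabilisation with admissible wrenches is a lack of authority about a vertical line. When this obstruction is absent, the law \eqref{eq:law} keeps the wrench parameters bounded and tolerates small disturbances and measurement errors.

The results assume that the planned contacts take place and that the joints can realise the commanded wrenches. After a large push, the CoM excursion bounded in \eqref{eq:exc} may exceed the reach of a real robot, and the angular transient may be long. The constants $\varepsilon_0$ and $\Delta_0$ have not been optimised, and no simulations or experiments are reported. Kinematic limits and footstep adaptation remain to be treated.

\appendices

\section{Proof of Lemma~\ref{lem:coord}}\label{ap:coord}
\noindent\textbf{Proof of 1):} the first two rows follow directly from \eqref{eq:model}. Since $P=mv+x_1$, we have $(\dot c-v)\times P=-v\times x_1$. Hence
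\[
\frac{d}{dt}\big[L+(c-c_d)\times P\big]=\sum_k(r_k\times F_k+M_k)-v\times x_1+ge_3\times x_2+d_M+\frac{x_2\times d_F}{m}.
\]
The derivative $\dot L_d$ equals the sum on the right evaluated at $f_d$, and subtracting it gives the third row. The fourth row is
\begin{equation}\label{eq:Lt}
\dot x_4=\tilde L=x_3+v\times x_2+x_1\times x_2/m .
\end{equation}

\noindent\textbf{Proof of 2):} the claims on $E$ and $x$ follow from \eqref{eq:Lt}. By \eqref{eq:acc}, $v$ is Lipschitz, and so is $\cA$. Each $\cB_k$ is $\sigma_k$ times a bounded matrix that is Lipschitz on every stance, with a common constant. If $s<t$ do not belong to one stance, then $\sigma_k$ vanishes somewhere in $[s,t]$, so $\sigma_k(s)+\sigma_k(t)\le\mathrm{Lip}(\sigma_k)(t-s)$. Thus $\cB_k$ is bounded and Lipschitz. \hfill$\square$

\section{Proof of Lemma~\ref{lem:gain}}\label{ap:gain}
\noindent\textbf{Proof of 1):} solutions of $\dot\psi=-\cA^\top\psi$ satisfy $\psi(s)=\Psi(t,s)^\top\psi(t)$. It therefore suffices to find $T,\gamma>0$ such that
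$\int_t^{t+T}|\cB^\top\psi|^2ds\ge\gamma|\psi(t)|^2$ for all $t$ and all such $\psi$. Suppose that there are none. Then there are times $t_n$ and solutions $\psi^n$ with
\begin{equation}\label{eq:contra}
|\psi^n(t_n)|=1,\qquad\int_{t_n}^{t_n+n}|\cB^\top\psi^n|^2ds<1/n .
\end{equation}

\emph{Step 1: a limit plan.} Shift time by $t_n$ and space by $c_d(t_n)$, and mark the shifted data with a superscript $n$. The functions $\sigma_k^n$ and $v^n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\sigma_k^n,v^n,c_d^n$ converge locally uniformly on $[0,\infty)$ and $\psi^n(0)$ converges. By continuous dependence, $\psi^n$ converges locally uniformly too. For the rest of the proof of 1), $\sigma_k,v,c_d,\psi$ denote these limits. Then $v=\dot c_d$ is bounded, \eqref{eq:acc} holds (pass to the limit in its integrated form), $|\psi(0)|=1$, and $\psi$ solves the limit adjoint equation.

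The limit activations have countably many stances $J$. Pick a point in each. By a diagonal argument, we may assume that the bounded sequences $(o_k^n,R_k^n,N_k^n)$ at these points converge, say to $(o_J,R_J,N_J)$. Each compact subinterval of $J$ lies in a single stance of $\sigma^n_k$ for large $n$, so the same limit is obtained at every point of $J$. Outside its limit stances, the contribution of limb $k$ to $\cB^n$ and to the integrand of $Y$ tends to zero. By dominated convergence, the limit plan satisfies
\begin{equation}\label{eq:Ylim}
Y(0,T_y,a)\ge\delta_0\qquad\forall a\in\R^3,
\end{equation}
and \eqref{eq:contra} gives $\cB^\top\psi=0$ almost everywhere on $[0,\infty)$.

\emph{Step 2: the adjoint equation.} In components, it reads
\[
\dot\psi_4=0,\qquad\dot\psi_3=-\psi_4,\qquad\dot\psi_2=ge_3\times\psi_3+v\times\psi_4,\qquad\dot\psi_1=-\psi_2-v\times\psi_3 .
\]
Write $\omega(s):=\psi_3(s)=\alpha+s\beta$, where $\beta=-\psi_4$, and set $y=\psi_1-\omega\times c_d$. Then
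\begin{equation}\label{eq:y}
\dot y=-\psi_2-\beta\times c_d,\qquad \ddot y=h:=g\,\omega\times e_3-2\beta\times v .
\end{equation}
By continuity, the identity $\cB^\top\psi=0$ says that on every stance $J$,
\begin{equation}\label{eq:out}
y+\omega\times o_J=0,\qquad N_J^\top\omega=0 .
\end{equation}

\emph{Step 3: $h$ vanishes identically.} Let $U$ be the union of all stances. It is relatively open in $[0,\infty)$. It is also unbounded, since otherwise \eqref{eq:acc} would make $v$ unbounded. By \eqref{eq:out}, $y$ is affine on each stance, so $h=0$ on $U$. As $v$ is bounded, $(\alpha+s\beta)\times e_3$ is bounded on $U$, which forces $\beta\times e_3=0$.

The function $h$ is now Lipschitz with $\dot h=-2\beta\times\dot v$. Almost everywhere outside $U$, \eqref{eq:acc} gives $\dot v=-ge_3$, hence $\dot h=0$. On $U$ we have $\dot h=0$ as well. So $h$ is constant, and therefore $h\equiv0$.

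\emph{Step 4: contradiction.} We have $y=y_0+sy_1$ on $[0,\infty)$. Comparing coefficients in \eqref{eq:out} gives, for every $J$,
\[
\beta\times o_J=-y_1,\quad N_J^\top\beta=0,\qquad\alpha\times o_J=-y_0,\quad N_J^\top\alpha=0 .
\]
Suppose $\beta\ne0$. Since $\beta$ is vertical, $e_3\times o_J$ does not depend on $J$, and $N_J^\top e_3=0$ for all $J$. Taking $a$ equal to one of the $o_J$ contradicts \eqref{eq:Ylim}. So $\beta=0$. Then $h\equiv0$ shows that $\alpha$ is vertical, and the same argument gives $\alpha=0$. It follows that $y\equiv0$, so $\psi_1=0$ and, by \eqref{eq:y}, $\psi_2=0$. This contradicts $|\psi(0)|=1$.

\noindent\textbf{Proof of 2):} the matrix $W$ is bounded, and
\[
\dot W=\cA W+W\cA^\top+2\kappa W-\cB\cB^\top+Q,
\]
where $Q\succeq0$ is the integrand of $W$ at $s=t+T$. So $\dot W$ is bounded, and by 1) the gain $K$ is bounded and Lipschitz. Along $\dot\eta=(\cA+\cB K)\eta$, the function $V=\eta^\top W^{-1}\eta$ satisfies
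\[
\dot V=-2\kappa V-|\cB^\top W^{-1}\eta|^2-\eta^\top W^{-1}QW^{-1}\eta\le-2\kappa V .
\]
The uniform upper and lower bounds on $W$ now give \eqref{eq:CK}.

\noindent\textbf{Proof of 3):} the permanent planar contact contributes to $G$ a $6\times6$ block with bounded inverse. Hence $GG^\top$ is uniformly positive definite, $GG^\dagger=1_6$, and $K$ is bounded and Lipschitz. With $\hat x_3=x_3+v\times x_2$, the system $\dot x=(\cA+\cB K)x$ becomes
\[
\dot x_2=x_1,\quad\dot x_1=-4\kappa x_1-4\kappa^2x_2,\qquad
\dot x_4=\hat x_3,\quad\dot{\hat x}_3=-4\kappa\hat x_3-4\kappa^2x_4+(\dot v+ge_3)\times x_2 .
\]
This is a cascade of two time-invariant systems with all eigenvalues at $-2\kappa$ and a bounded coupling. Variation of constants gives \eqref{eq:CK}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
Below, $C$ denotes constants that are independent of $\varepsilon$, $t_0$, the initial state and the disturbances. Put $\zeta=\xi-\xi^*$, $z=x-\eta$ and $Z=(\zeta,z,\eta)$. The closed loop is
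\begin{subequations}\label{eq:cl}
\begin{align}
\dot\zeta&=-\kappa\zeta-\kappa d_\xi,\\
\dot z&=\cA z-\sat(z)+\cB(u-K\eta)+q(x)+w,\label{eq:z}\\
\dot\eta&=(\cA+\cB K)\eta+\sat(z),
\end{align}
\end{subequations}
with $u=\phi(\xi^*+\zeta)-\phi(\xi^*)+\chi(K\eta)$. The right-hand side is locally Lipschitz in $Z$, so maximal solutions exist and are unique. The segment from $\phi(\xi_d)$ to $\phi(\xi^*)$ lies in the compact set $\cC$. Hence $|\xi^*|\le C$ and $|\xi^*-\xi_d|\le C|\eta|$. Together with Lemma~\ref{lem:coord}, this gives
\begin{equation}\label{eq:equiv}
|Z|\le C|X|(1+|X|),\qquad|X|\le C|Z|(1+|Z|).
\end{equation}

\noindent\textbf{Proof of 1):} since $|\sat(z)|\le2\varepsilon$, equations \eqref{eq:CK} and \eqref{eq:cl} give
\begin{equation}\label{eq:apriori}
|\zeta(t)|\le e^{-\kappa(t-t_0)}|\zeta(t_0)|+\sup_{[t_0,t]}|d_\xi|,\qquad
|\eta(t)|\le C_Ke^{-\kappa(t-t_0)}|\eta(t_0)|+\frac{2C_K\varepsilon}{\kappa}.
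\end{equation}
The first inequality proves the bound on $\xi=\xi^*+\zeta$, and thus bounds $u$ on bounded intervals. Row $i$ of \eqref{eq:x} involves only $u$, the disturbances and the $x_j$ with $j<i$. Integrating the rows in order shows that the solution exists on $[t_0,\infty)$.

Under \eqref{eq:dist} with $\Delta\le1$, the same integration yields a function $\Omega$, nondecreasing in both arguments and independent of $t_0$, such that
\begin{equation}\label{eq:growth}
|Z(t_0)|\le\bar Z\quad\Longrightarrow\quad|Z(t)|\le\Omega(\bar Z,\tau)\quad\forall t\in[t_0,t_0+\tau].
\end{equation}

\noindent\textbf{Proof of 2):} we fix the constants, show that all saturations become inactive, and then estimate the remaining motion.

\emph{Step 1: constants.} Let
\[
C_1=\frac{3C_K}{\kappa},\quad C_2=C_1+\frac1\kappa,\quad\bar a=1+g+\sup|v|,\quad
\bar b=\sup|\cB|\cdot\max\{|\Phi(\xi)|:\operatorname{dist}(\xi,\phi^{-1}(\cC))\le1\}.
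\]
For a measurable matrix $D(t)$ with $|D|\le\bar b$, consider
\begin{equation}\label{eq:lin}
\dot\zeta=-\kappa\zeta,\qquad\dot z=(\cA-\kappa1_{12})z+D\zeta,\qquad\dot\eta=(\cA+\cB K)\eta+\kappa z .
\end{equation}
This system is lower triangular in the six blocks $\zeta,z_1,\dots,z_4,\eta$. The couplings are bounded and each diagonal block decays at rate $\kappa$. By repeated variation of constants, its transition matrix is bounded by
$C(1+t-s)^5e^{-\kappa(t-s)}\le C_3e^{-3\kappa(t-s)/4}$, with $C_3$ independent of $D$ and $\varepsilon$. Choose $\varepsilon_0>0$ such that
\begin{equation}\label{eq:eps}
\varepsilon_0\le\kappa,\quad C_1\varepsilon_0\sup|K|\le\frac\rho2,\quad C_2\varepsilon_0\le m,\quad4C_2^2\varepsilon_0\le m,\quad8C_2C_3\varepsilon_0\le m\kappa .
\end{equation}
For $\varepsilon\le\varepsilon_0$, set
\[
\vartheta=\min\Big\{1,\frac{\kappa}{4(\bar a+\bar b)}\Big\},\qquad
b_i=\vartheta^{4-i}\frac\varepsilon\kappa\quad(i=0,\dots,4),\qquad
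\Delta_0=b_0\min\Big\{\frac12,\frac\kappa{12}\Big\}.
\]
Note that $b_0\le\dots\le b_4\le1$.

\emph{Step 2: the saturations become inactive.} Let $\bar Z=|Z(t_0)|$. We claim that there is a nondecreasing $\tau(\bar Z)$, equal to zero for $\bar Z\le b_0/2$, such that for all $t\ge t_1:=t_0+\tau(\bar Z)$,
\begin{equation}\label{eq:trap}
|\zeta|\le b_0,\qquad|\eta|\le C_1\varepsilon,\qquad|z_i|\le b_i\quad(i=1,\dots,4).
\end{equation}
By \eqref{eq:apriori}, the first two bounds hold from some time $t_0+\tau_0(\bar Z)$ on. From then on, $\chi(K\eta)=K\eta$ by \eqref{eq:eps}, and
\begin{equation}\label{eq:D}
\cB(u-K\eta)=D\zeta,\qquad D=\cB\int_0^1\Phi(\xi^*+s\zeta)\,ds,\qquad|D|\le\bar b .
\end{equation}
Suppose inductively that the bounds on $\zeta$, $\eta$ and all $z_j$ with $j<i$ hold from $t_0+\tau_{i-1}$ on. Then $|x_j|\le C_2\varepsilon$ for $j<i$. Write row $i$ of \eqref{eq:z} as $\dot z_i=-\sat(z_i)+\pi_i$. The contribution of $\cA z+D\zeta$ to $\pi_i$ has norm at most $(\bar a+\bar b)b_{i-1}\le\kappa b_i/4$. The contribution of $q+w$ has norm at most
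\[
\Delta\ \ (i=1),\qquad0\ \ (i=2),\qquad\Delta\Big(1+\frac{2|x_2|}{m}\Big)\le3\Delta\ \ (i=3),\qquad\frac{C_2^2\varepsilon^2}{m}\le\frac\varepsilon4\ \ (i=4).
\]
Each of these is at most $\kappa b_i/4$, so $|\pi_i|\le\kappa b_i/2$. Whenever $|z_i|\ge b_i$,
\[
\frac{d}{dt}|z_i|\le-\min\{\varepsilon,\kappa|z_i|\}+\frac{\kappa b_i}{2}\le-\frac{\kappa b_i}{2}.
\]
Thus $z_i$ enters the ball of radius $b_i$ and stays there. By \eqref{eq:growth}, we may take $\tau_i=\tau_{i-1}+2\Omega(\bar Z,\tau_{i-1})/(\kappa b_i)$, and finally $\tau=\tau_4$. If $\bar Z\le b_0/2$, then \eqref{eq:apriori} allows $\tau_0=0$ and every $z_i$ starts in its ball, so all $\tau_i$ may be taken to be zero.

\emph{Step 3: the estimate.} For $t\ge t_1$ we have $\sat(z)=\kappa z$, and \eqref{eq:D} holds. So \eqref{eq:cl} is \eqref{eq:lin} plus a perturbation of norm at most
\[
|q|+|w|+\kappa|d_\xi|\le\frac{2C_2\varepsilon}{m}|Z|+(4+\kappa)\Delta\le\frac{\kappa}{4C_3}|Z|+(4+\kappa)\Delta .
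\]
Variation of constants and Gronwall's inequality give
\begin{equation}\label{eq:tail}
|Z(t)|\le C_3|Z(t_1)|e^{-\kappa(t-t_1)/2}+\frac{2C_3(4+\kappa)}{\kappa}\Delta,\qquad t\ge t_1 .
\end{equation}
For these times, \eqref{eq:trap} gives $|Z|\le5+C_1\kappa$, so $|X|\le C|Z|$ by \eqref{eq:equiv}.

If $\bar Z\le b_0/2$, then $t_1=t_0$ and $|X(t)|\le C\bar Ze^{-\kappa(t-t_0)/2}+C\Delta$. Otherwise $1\le2\bar Z/b_0$. Writing $\bar\Omega=\Omega(\bar Z,\tau(\bar Z))$, and using \eqref{eq:growth} before $t_1$ and \eqref{eq:tail} after it, we obtain
\[
|X(t)|\le\frac{C}{b_0}\bar\Omega(1+\bar\Omega)e^{\kappa\tau(\bar Z)/2}\,\bar Z\,e^{-\kappa(t-t_0)/2}+C\Delta\qquad\forall t\ge t_0 .
\]
Since $\bar Z\le C|X(t_0)|(1+|X(t_0)|)$, both cases yield \eqref{eq:iss}.

\noindent\textbf{Proof of 3):} here $\zeta\equiv0$, and \eqref{eq:apriori} gives $|\eta|\le C_1\varepsilon$. So $u=K\eta$ and $|\dot\eta|\le C\varepsilon$, whence $|u|+|\dot u|\le C\varepsilon$. Moreover, $f^k-f_d^k=\sigma_k\operatorname{blkdiag}(R_k,N_k)u^k$, and the matrix multiplying $u^k$ is bounded and Lipschitz by Lemma~\ref{lem:coord}. This proves the first claim.

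If $d_F=0$, the first two rows of \eqref{eq:z} are $\dot z_1=-\sat(z_1)$ and $\dot z_2=z_1-\sat(z_2)$. Therefore
\[
|z_2(t)|-|z_2(t_0)|\le\int_{t_0}^\infty|z_1|\,dt=\int_0^{|z_1(t_0)|}\frac{s\,ds}{\min\{\varepsilon,\kappa s\}}\le\frac{|z_1(t_0)|^2}{2\varepsilon}+\frac{|z_1(t_0)|}{\kappa}.
\]
As $z(t_0)=x(t_0)$ and $I_P=z_2+\eta_2$, this proves \eqref{eq:exc}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{ap:conv}
\noindent\textbf{Proof of 1):} let $\bar u$ bound $|u|$ for $|\xi|\le\bar\xi$, and let $T_0,s_0$ be as in \eqref{eq:weight}. Given $\tau$, choose $\delta\in(0,s_0)$ with $\bar u\sqrt{\tau\delta}\le\ell/2$. Since the plan is not yaw-exciting, there are $t_0$ and $a$ with $Y(t_0,\tau+T_0,a)<\delta$.

Let $t\in[t_0,t_0+\tau]$. At some time in $[t,t+T_0]$, an active contact satisfies $|e_3\times(o_k-a)|\le1$, because otherwise \eqref{eq:weight} would give $Y(t_0,\tau+T_0,a)\ge s_0$. Hence
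\[
|e_3\times(c_d(t)-a)|\le D_0:=1+\max_k\sup_{\sigma_k>0}|r_k|+T_0\sup|v| ,
\]
and $D_0$ does not depend on $\tau$. Consider the error in the vertical angular momentum about $a$,
\[
\lambda=e_3^\top\big[L+(c-a)\times P-L_d-(c_d-a)\times P_d\big]=e_3^\top\big[x_3+(c_d-a)\times x_1\big].
\]
We have $\lambda(t_0)=\ell$. Since gravity has no vertical moment,
\[
\dot\lambda=\sum_k\sigma_k\big[(e_3\times(o_k-a))^\top R_k,\ \ e_3^\top N_k\big]u^k .
\]
By the Cauchy--Schwarz inequality, $|\lambda(t)-\ell|\le\bar u\sqrt{\tau\delta}\le\ell/2$. Therefore
\[
\ell/2\le(1+D_0)|x(t)|\le C(1+D_0)|E(t)|(1+|E(t)|),
\]
which gives a lower bound $\ell'>0$ on $|E(t)|$ that is independent of $\tau$.

\noindent\textbf{Proof of 2):} the hypothesis gives $e_3^\top\dot P\ge-mg$, so $e_3^\top\tilde P(t)\ge\ell-mgt-2m\sup|v|$. Choose $t_*>0$ with $b(t_*)\le1/2$, and set $\ell_*=2m(gt_*+2\sup|v|)$. For $\ell>\ell_*$ we obtain $|\tilde H(t_*)|>\ell/2\ge b(t_*)\ell$. \hfill$\square$

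\section{Proof of Corollary~\ref{cor}}\label{ap:cor}
\noindent\textbf{Proof of 1):} while $|\xi|<\bar\xi$, the variables $c$ and $H$ are bounded on bounded intervals. The map inverted by the law of \cite{gazar} has full row rank, so the solution can be continued. If no switch occurs, $\xi$ is bounded and the stable linear equation for $(I,\tilde H,\dot{\tilde H})$ holds for all time, so $E\to0$. If a switch occurs, Theorem~\ref{thm:main} applies from that time on. The switch affects only $\dot\xi$, so $f$ is continuous.

\noindent\textbf{Proof of 2):} the matrices $\cA,\cB,K$ are now constant, so \eqref{eq:cl} is autonomous. Near the origin, its right-hand side is smooth in $Z$ and in the disturbances. Its Jacobian $\mathcal J$ with respect to $Z$, evaluated at the origin, is the matrix of \eqref{eq:lin} with $D=\cB\Phi(\xi_d)$, which is Hurwitz. Hence there is a constant $\Pi\succ0$ such that $\Pi\mathcal J+\mathcal J^\top\Pi$ is uniformly negative definite for all small $Z$ and small disturbances. If the disturbances are small enough, \eqref{eq:tail} shows that every solution eventually remains in this neighbourhood. There $\ddot Z=\mathcal J\dot Z$, so $\dot Z^\top\Pi\dot Z$ decays exponentially. In particular, $\tilde H=(\dot x_2,\dot x_4)\to0$. \hfill$\square$

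\end{document}
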